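# Covering with large parts only: a harmonic criterion for set cover with quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In set cover with quotas, every element is assigned to a set containing it, and every set that is used must receive a prescribed number of elements. We determine which guarantees can be obtained by rounding a fractional solution. Suppose that a set with quota $s\le k$ only has to receive $\lfloor s/\alpha(s)\rfloor$ elements, where $\alpha$ is nondecreasing and at least a constant depending on $\epsilon$. If $\sum_{s\le k}1/(s\alpha(s))\le1-\epsilon$, rounding is always possible in randomized polynomial time. If the sum is at least $1+\epsilon$, it is impossible on some instance. As a consequence, the size of the smallest part in a partition into subsets of given sets can be maximized within a factor $(1+\epsilon)\ln k+O_\epsilon(1)$, where $k$ is the optimum. The leading constant is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The analysis combines partial resampling with a factor-revealing linear program.

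## 1 Introduction

In $k$-set cover we are given a ground set $V$ and a collection $\mathcal S$ of its subsets, each of size at most $k$. We wish to cover $V$ with as few of them as possible. Equivalently, we wish to partition $V$ into few *parts*, each contained in a set of $\mathcal S$.

The greedy algorithm has approximation ratio $H_k=\sum_{s\le k}1/s$ [5, 12, 15]. Duh and Fürer [6] obtained $H_k-1/2$ by controlling the number of parts of size 1. Athanassopoulos, Caragiannis and Kaklamanis [3] added phases that pack many elements into large parts, and their ratio tends to $H_k-0.5902$. Fürer and Yu [8] raised the constant to $0.6402$; see [10] for the weighted problem. Trevisan [17] showed that ratio $\ln k-O(\ln\ln k)$ is NP-hard.

These algorithms gain by making parts large, but their guarantees concern only the average. If $V$ can be partitioned into sets of size $k$, the greedy parts have average size at least $k/H_k$, while many of them may be singletons. We ask whether *all* elements can be packed into large parts.

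In *max-min partition*, the sets have arbitrary sizes and the objective is to maximize the size of the smallest part. More generally, in *set cover with quotas* each set $S$ has an integer quota $\ell_S\ge1$. An assignment maps each element to a set containing it. It is *feasible* if every set $S$ that is used receives at least $\ell_S$ elements. Feasibility includes exact cover by 3-sets, so we allow each quota to be missed by some factor, which we call the *loss*.

Quotas have been studied for metric facility location, where constant factors are known [9, 13, 14], and for matchings in which elements may remain unassigned [2]. The closest earlier results are the following two.

- Alon and Wormald [1] partition every $d$-regular graph into stars of size $\Omega(d/\log d)$. They use the local lemma to cover each vertex between 1 and $O(\log d)$ times and then apply Hall's theorem. In our setting, this method leads to loss $O(\log k)$ for every set, where $k$ is the largest quota.
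- Bamas, Garg and Rohwedder [4] consider sets of arbitrary sizes, each with just one element that has to be covered. They obtain loss $O(\log\log n)$ on instances of size $n$.

For sets of mixed sizes there is a natural guess. Chvátal's analysis [5] charges a set of size $s$ only $H_s$, whatever the other sizes are, so one might expect loss $O(\log s)$ for quota $s$. We show that rounding cannot achieve this. Apart from a factor $1\pm\epsilon$ and an additive constant, a nondecreasing loss function $\alpha$ can be achieved for all fractional solutions exactly when
$$\sigma(\alpha):=\sum_{s=1}^k\frac1{s\,\alpha(s)}\le1.$$

For constant $\alpha$ this reads $\alpha\ge H_k$. Thus the greedy guarantee holds asymptotically for every single part, which settles the approximability of max-min partition to first order. For unbounded quotas, rounding achieves loss $O(\ln s\,(\ln\ln s)^{1.01})$ and cannot achieve $O(\ln s\,\ln\ln s)$. The necessity of the criterion is a statement about rounding. We prove computational hardness only for equal quotas.

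Our algorithm handles the sets in phases, from large to small. As in [3], a factor-revealing LP combines the guarantees of the phases, but here it is applied to each element separately. The phases use the partial resampling method of Harris and Srinivasan [11], which extends that of Moser and Tardos [16]. Repeated sparsification by the local lemma was used for an allocation problem by Feige [7]. Charging a set only for its intersections with smaller sets is an idea that also appears in [4].

Section 2 contains the algorithm and the main statements. Section 3 analyzes the phases, and Section 4 proves the theorems. Two further consequences appear in Section 5.

## 2 Algorithm description

We work in a slightly more general setting, where only the elements of a set $R\subseteq V$ are *required* to be covered. The *rank* of a set is $r(S)=|S\cap R|$, and we assume $1\le r(S)\le k$. In the main case $R=V$, rank is size. Collections may contain repeated sets.

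A *fractional partition* is a vector $x\ge0$ for which $\sum_{S\ni v}x_S$ equals 1 for $v\in R$ and is at most 1 for $v\notin R$. A *profile* is a positive nondecreasing function on $\{1,\dots,k\}$. A *rounding with loss $\beta$* is a subcollection $\mathcal F\subseteq\mathcal S$, together with disjoint parts $P_S\subseteq S$ for $S\in\mathcal F$, such that the parts cover $R$ and
$$|P_S|\ge\left\lfloor\frac{|S|}{\beta(r(S))}\right\rfloor\qquad\text{for all }S\in\mathcal F.$$

We will use the following hardness result.

**Theorem 1 (Trevisan [17]).** *There is a constant $c$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $k$-set cover within $\ln k-c\ln\ln k$.*

**Resampling.** Consider independent 0/1 random variables. A *constraint* is a finite list of *terms*. Each term $i$ belongs to one constraint, and has a weight $\omega_i>0$ and an event $E_i$ determined by a specified set of variables. A constraint is *violated* if the terms whose events hold have total weight at least 1.

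> **Procedure Resample.** Draw all variables. While some constraint is violated, take the first such constraint. Among its terms whose events hold, choose one with probability proportional to its weight, and redraw the variables of that term.

**Parameters.** Fix a rational $\epsilon\in(0,1]$ and a profile $\alpha$ with $\sigma(\alpha)\le1$. Put $\delta=\epsilon/10$ and $a_j=(1+\delta)^ja_0$. The integer $a_0$ depends only on $\epsilon$ and is large enough for all estimates below. In particular,
$$\sum_{j\ge0}2a_j^{-1/3}\le\delta,\qquad\sum_{j\ge0}\frac{1+14\ln a_j}{a_j}\le\frac\delta4.\tag{1}$$

Let $k_j$ be the largest $s\le k$ with $(1+\delta)\alpha(s)\le a_j$, or 0 if there is none. As an exception, put $k_j=k$ if $a_j\ge4H_k/\delta$. Let $m$ be the first index with $k_m=k$, and set $k_{-1}=0$ and $H_0=0$. Since $H_s/\alpha(s)\le\sigma(\alpha)\le1$, for $0\le j\le m$ we have
$$H_{k_j}\le a_j,\qquad a_j\le a_0+(1+\delta)^2\alpha(s)\quad\text{for all }s>k_{j-1}.\tag{2}$$

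*Class $j$* consists of the sets with $k_{j-1}<r(S)\le k_j$. Let $\eta_j(v)$ be the total $x$-weight of the sets of class $j$ that contain $v$. Let $d_j$ be the power of 2 in $[a_j^6,2a_j^6)$.

**Pools and cores.** For each class, the algorithm keeps a *pool* $\mathcal P_j$ of copies of its sets. Each copy $T$ has a *core* $T^\circ\subseteq T$, initially equal to $T$. A copy can cover any of its elements, but relies only on its core to make its part large. We write $\deg_j(v)$ for the current number of copies in $\mathcal P_j$ that contain $v$, and $\deg_j^\circ(v)$ for the number of cores that do. Fix a linear order $\preceq$ on the copies in which $|T|$ is nondecreasing.

Each call of Resample has one variable for each copy in one pool, indicating whether the copy is *picked*. Given $\gamma>0$ and thresholds $\tau(v)\ge0$, the *crowding constraint* of a copy $T$ has a term for each $v\in T^\circ$. The term has weight $1/(\gamma|T|)$, and its event is

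> more than $\tau(v)$ picked copies $T'\preceq T$ have $v$ in their core.

*Trimming* after the call means deleting, simultaneously from the cores of all picked copies, the elements whose events hold.

**Algorithm $\mathrm{TSA}_{\alpha,\epsilon}$.**

*Thinning phases:* For $j=0$ to $m$ do the following. Let $g$ be the least power of 2 that is at least $d_j|\mathcal S|$. Put $\lfloor gx_S\rfloor$ copies of each set $S$ of class $j$ into $\mathcal P_j$. While $g>d_j$:

1. Run Resample on $\mathcal P_j$ with picking probability $1/2$ and these constraints:
   - for each $v\in R$, a single term of weight 1, whose event is that the number of picked copies containing $v$ differs from $\deg_j(v)/2$ by more than $g^{2/3}$;
   - the crowding constraints with $\gamma=1/g$ and $\tau(v)=\deg_j^\circ(v)/2+g^{2/3}$.
2. Trim, discard the copies that were not picked, and halve $g$.

*Levels:* For $v\in R$, put $\varphi_{-1}(v)=1$ and
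$$\pi_j(v)=(1-a_j/d_j)^{\deg_j(v)},\qquad\varphi_j(v)=a_j^{14}\,\pi_j(v)\,\varphi_{j-1}(v).$$
The *level* of $v$ is the least $j\in\{0,\dots,m\}$ with $\varphi_j(v)\le1/\max\{k_j,1\}$. Let $\mathcal T_j$ consist of the copies in $\mathcal P_0,\dots,\mathcal P_j$ and the singletons of $R$.

*Selection phases:* For $j=m$ down to 0 do the following. Let $U_j$ be the set of required elements of level at least $j$ that lie in no previously selected copy.

1. Run Resample on $\mathcal P_j$ with picking probability $a_j/d_j$ and these constraints:
   - for each $Q\in\mathcal T_j$, a *covering constraint* with a term for each $v\in Q\cap U_j$, whose weight is $\varphi_{j-1}(v)$ and whose event is that no picked copy contains $v$;
   - the crowding constraints with $\gamma=\delta$ and $\tau(v)=a_j\eta_j(v)+2a_j^{2/3}$.
2. Trim, and *select* the picked copies.

*Assignment phase:* By a flow computation, give each selected copy $T$ of class $j$ exactly
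$$\left\lfloor\frac{(1-2\delta)|T|}{(1+\delta)a_j}\right\rfloor$$
elements of its core, using no element twice. Give each remaining required element to any selected copy containing it. Merge the parts of copies of the same set.

Our main results are the guarantee of this algorithm and a matching lower bound.

**Theorem 2.** *For every $\epsilon\in(0,1]$ there is a constant $A$ with the following property. Let $k$ be arbitrary, let $\alpha$ be a profile with $\sigma(\alpha)\le1$, and put $\beta=(1+\epsilon)\alpha+A$. Given a fractional partition $x$, a rounding $\mathcal F$ with loss $\beta$ can be computed in expected polynomial time. Moreover, $\Pr[S\in\mathcal F]\le\beta(r(S))\,x_S$ for every $S$, and each required element lies in at most $\beta(k)^7$ sets of $\mathcal F$.*

**Theorem 3.** *For every $\epsilon\in(0,1]$ there is a constant $A$ with the following property. For every $k$ and every profile $\alpha$ with $\alpha(1)\ge A$ and $\sigma(\alpha)\ge1+\epsilon$, some fractional partition with $R=V$ and sets of size at most $k$ has no rounding with loss $\alpha$.*

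**Corollary 1.**

*(a) For $\epsilon\in(0,1)$, if $\sigma(\alpha)\le1-\epsilon$ and $\alpha(1)$ is large enough in terms of $\epsilon$, then every fractional partition can be rounded with loss $\alpha$ in expected polynomial time.*

*(b) Let $\alpha$ be positive and nondecreasing on all positive integers. There is a constant $C$ such that all fractional partitions, with no bound on ranks, have roundings with loss $C\alpha$ if and only if $\sum_{s\ge1}1/(s\alpha(s))$ converges.*

The next two theorems give the consequences for approximation. In Theorem 4, $\epsilon$ and $A$ are as in Theorem 2.

**Theorem 4.** *Given a feasible instance of set cover with quotas, each of the following can be computed in expected polynomial time.*

*(a) If all quotas are at most $k$ and $\alpha$ is a profile with $\sigma(\alpha)\le1$: an assignment in which every used set $S$ receives at least $\lfloor\ell_S/((1+\epsilon)\alpha(\ell_S)+A)\rfloor$ elements.*

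*(b) If all sets have size at most $k$ and nonnegative costs, and $\rho=(1+\epsilon)H_k+A$: an assignment in which every used set $S$ receives at least $\lfloor\ell_S/\rho\rfloor$ elements, and the expected cost of the used sets is at most $\rho$ times that of a cheapest feasible assignment.*

**Theorem 5.** *For every $\epsilon>0$, max-min partition has a randomized polynomial-time algorithm with ratio $(1+\epsilon)\ln k+O_\epsilon(1)$, where $k$ is the optimum value. For every sufficiently large fixed $k$, ratio $\ln k-c\ln\ln k$ is impossible on instances with optimum $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Table 1 summarizes the bounds.

**Table 1.** The loss of a set in three settings.

| Setting | Earlier methods | This paper | Lower bound |
|---|---|---|---|
| All quotas equal to $k$ | $O(\log k)$ | $(1+\epsilon)\ln k+O_\epsilon(1)$ | $\ln k-O(\ln\ln k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
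| Quota $s$, largest quota $k$ | $O(\log k)$ | $O(\ln s\,(\ln\ln s)^{1.01})$ | rounding cannot give $O(\ln s\ln\ln s)$ |
| Rank 1, arbitrary sizes | $O(\log\log n)$ | $O(1)$ | – |

## 3 Analysis through a factor-revealing LP

We begin with Resample. The *scope* of a term consists of its variables and its constraint. Put $p_i=\omega_i\Pr[E_i]$. The *load* of a variable or constraint $z$ is the sum of $p_i$ over the terms whose scope contains $z$. The next lemma is a form of partial resampling [11]. We include a proof, which uses the witness trees of [16].

**Lemma 1.** *Suppose that all scopes have size at most $D$ and all loads are at most $1/(3D)$. Then the expected number of steps of Resample is at most the number of constraints. The probability that a variable ends with value 1 is at most $1+1/D$ times its initial probability.*

*Proof.* Draw in advance a table of independent samples, numbered $0,1,2,\dots$, for each variable. Redrawing a variable means moving to its next sample.

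The *witness tree* of a step is built as follows. Its root is labelled with the term chosen at that step. Scan the earlier steps backwards. If the scope of a step's term meets the scope of some node, attach a node with that term as a child of a deepest such node. Otherwise skip the step.

If the scopes of two nodes meet, the earlier node is strictly deeper. In particular, siblings have disjoint scopes. For a node $u$ and $z$ in its scope, let $n(u,z)$ be the number of deeper nodes with $z$ in their scope. This equals the number of steps before the step of $u$ with $z$ in their scope. Taking $u$ to be the root and $z$ its constraint shows that different steps have different trees.

Fix a tree. If it occurs, then every node $u$, with term $i$ and constraint $C$, satisfies two conditions:

1. $E_i$ holds when each of its variables $z$ takes sample number $n(u,z)$.
2. The $(n(u,C)+1)$-th step that handles $C$ chooses $i$.

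The first conditions involve disjoint entries of the table, so they hold together with probability $\prod\Pr[E_i]$. Now fix the table. The second conditions concern distinct steps. Whatever happened earlier, each is met at its step with probability at most $\omega_i$, because the constraint being handled is violated. Hence the tree occurs with probability at most $\prod p_i$, which we call its weight.

Let $W_h(i)$ be the total weight of the trees with root $i$ and depth at most $h$ in which siblings have disjoint scopes and each child's scope meets its parent's. The children of the root can be mapped injectively into its scope. By induction on $h$,
$$W_h(i)\le p_i\prod_{z\in\mathrm{scope}(i)}\Big(1+\sum_{i':\,z\in\mathrm{scope}(i')}W_{h-1}(i')\Big)\le p_i(1+1/D)^D\le3p_i.$$
The expected number of steps is therefore at most $3\sum_ip_i$. This is at most the number of constraints, by the bound on their loads.

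For the last claim, let $X$ be a variable. Append a fictitious final step with scope $\{X\}$, weight 1 and event $X=1$. If $X$ ends with value 1, the tree of this step satisfies the conditions above, with the second condition omitted at the root. These trees have total weight at most $\Pr[X=1](1+1/D)$. ∎

The next lemma explains why the sizes of the sets do not enter the loss.

**Lemma 2.** *Suppose that every element lies in at most $\Delta\ge1$ cores of a pool, and every crowding event has probability at most $q$. Then the crowding constraints contribute at most $\Delta q/\gamma$ to any load. If none is violated, trimming deletes fewer than $\gamma|T|$ elements from the core of each picked copy $T$, and leaves each $v$ in at most $\tau(v)$ cores of picked copies.*

*Proof.* A crowding constraint has load at most $q/\gamma$. The variable of $T'$ occurs in the term of $T$ and $v$ only if $v\in T'^\circ\cap T^\circ$ and $T\succeq T'$. There are at most $|T'|\Delta$ such terms, each of weight at most $1/(\gamma|T'|)$. This proves the bound on loads.

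The bound on deletions restates that the constraint of $T$ is not violated. Finally, consider the $\preceq$-last picked copy that retains $v$. Its event fails, and the count in that event includes every picked copy that retains $v$. ∎

**Lemma 3.** *Lemma 1 applies to every call in the thinning phases. At their end, for every $j$,*
$$|\deg_j(v)-d_j\eta_j(v)|\le d_j/a_j\quad(v\in R),\qquad\deg_j^\circ(v)\le d_j\eta_j(v)+d_j/a_j\quad(v\in V).\tag{3}$$
*Every copy satisfies $|T^\circ|\ge(1-\delta)|T|$. The expected number of copies of a set $S$ of class $j$ is at most $d_jx_S\exp(1/(2d_j))$.*

*Proof.* We drop the index $j$. We maintain
$$|\deg(v)-g\eta(v)|\le\xi g\quad(v\in R),\qquad\deg^\circ(v)\le g\eta(v)+\xi g\quad(v\in V)$$
with $\xi\le1/a$. Initially this holds with $\xi=1/d$.

Consider one iteration. These degrees are at most $2g$, so we may take $D=2g+1$. Put $q=\exp(-g^{1/3})$. By Hoeffding's inequality, each crowding event has probability at most $q$, and each other event has probability at most $2q$. By (2), a copy has at most $\exp(a)$ required elements. With Lemma 2, every load is therefore at most
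$$2\big(\exp(a)+g^2\big)\exp(-g^{1/3}).$$
Since $a_0\le a\le g^{1/6}$, this is at most $1/(3D)$ when $a_0$ is large.

By the constraints and Lemma 2, the iteration increases $\xi$ by at most $2g^{-1/3}$. The iterations have $g\in\{2d,4d,\dots\}$, so throughout
$$\xi\le1/d+8d^{-1/3}\le9/a^2\le1/a.$$
This proves (3). A core loses at most $\sum_g|T|/g\le|T|/d\le\delta|T|$ elements. By Lemma 1, an iteration multiplies the expected number of copies of $S$ by at most $\frac12(1+\frac1{2g})$. The last claim follows. ∎

We now show that every required element has a level. This is where the harmonic criterion enters.

**Lemma 4.** *For every $v\in R$ there is $j\le m$ with $\varphi_j(v)\le1/\max\{k_j,1\}$.*

*Proof.* Suppose not. Then $\ln\varphi_j(v)>-H_{k_j}$ for all $j$. By (3), $\ln\pi_i(v)\le1-a_i\eta_i(v)$. Hence the numbers
$$u_i=\eta_i(v)-\frac{1+14\ln a_i}{a_i}$$
form a feasible solution of the following linear program, whose variables are free:
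$$\text{maximize }\sum_{i=0}^mu_i\qquad\text{subject to }\sum_{i=0}^ja_iu_i\le H_{k_j},\quad j=0,\dots,m.$$
Since $\sum_i\eta_i(v)=1$, their objective value is at least $1-\delta/4$ by (1).

The dual program is
$$\text{minimize }\sum_{j=0}^mH_{k_j}y_j\qquad\text{subject to }a_i\sum_{j=i}^my_j=1,\quad i=0,\dots,m,\qquad y\ge0.$$
It has the feasible solution $y_m=1/a_m$ and $y_j=1/a_j-1/a_{j+1}$ for $j<m$. The value of this solution is
$$\sum_{j=0}^m\frac{H_{k_j}-H_{k_{j-1}}}{a_j}\le\frac{\sigma(\alpha)}{1+\delta}+\frac\delta4<1-\frac\delta4.$$
Here the term $\delta/4$ accounts for class $m$ if $k_m$ was defined by the exception, and the last inequality uses $\delta\le1/10$. This contradicts weak duality. ∎

**Lemma 5.** *Lemma 1 applies to every selection phase, with $D=2d_j+1$. The selected copies cover $R$.*

*Proof.* By (3), the number of members of $\mathcal T_j$ containing a given required element is at most
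$$1+\sum_{i\le j}2d_i\le a_j^7,\tag{4}$$
provided that $a_0$ is large. We show that, at the start of phase $j$,
$$\sum_{v\in Q\cap U_j}\varphi_j(v)\le2\qquad\text{for all }Q\in\mathcal T_j.\tag{5}$$
Such a $Q$ has at most $\max\{k_j,1\}$ required elements, so the elements of level exactly $j$ contribute at most 1. For $j=m$ there are no others. For $j<m$, the others are elements of $U_{j+1}$ left uncovered by phase $j+1$. They contribute less than 1, by the covering constraint of $Q$ in that phase.

We next check the loads in phase $j$. Write $a=a_j$ and $d=d_j$. By (3), scopes have size at most $2d+1$. A covering term for $v$ has
$$p_i=\varphi_{j-1}(v)\pi_j(v)=a^{-14}\varphi_j(v).$$
By (5), a covering constraint has load at most $2a^{-14}$. The variable of a copy $T$ occurs only in covering terms for elements of $T\cap U_j$. Since $T\in\mathcal T_j$, (4) and (5) bound their total contribution by $2a^{-7}$.

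By (3), the count in a crowding event has mean at most $a\eta_j(v)+1\le2a$. For the event to hold, the count must exceed its mean by at least $a^{2/3}$. By Bernstein's inequality, this has probability at most $\exp(-a^{1/3}/5)$. With Lemma 2, every load is at most
$$2a^{-7}+\frac{2d}\delta\exp(-a^{1/3}/5).$$
As $d<2a^6$, this is at most $1/(3(2d+1))$ when $a_0$ is large.

Finally, a required element $v$ that is uncovered before phase 0 belongs to $U_0$. The covering constraint of $\{v\}$ in that phase has a single term, of weight $\varphi_{-1}(v)=1$. It is not violated at the end, so $v$ is covered. ∎

## 4 Proofs of main theorems

**Proof of Theorem 2.** We may assume that $\epsilon$ is rational, and we run $\mathrm{TSA}_{\alpha,\epsilon}$. By Lemmas 2 and 3, the final core of a selected copy $T$ has at least $(1-2\delta)|T|$ elements. Each $v$ lies in at most $a_j\eta_j(v)+2a_j^{2/3}$ cores of selected copies of class $j$.

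Let $v$ send $1/((1+\delta)a_j)$ units of flow to each of these copies. By (1), it sends in total at most
$$\frac1{1+\delta}\sum_j\big(\eta_j(v)+2a_j^{-1/3}\big)\le1.$$
A selected copy $T$ of class $j$ receives at least $(1-2\delta)|T|/((1+\delta)a_j)$ units. By flow integrality and Lemma 5, the assignment phase can be carried out.

For $\delta\le1/10$ we have $(1+\delta)^3/(1-2\delta)\le1+10\delta$. Thus (2) gives
$$\frac{(1+\delta)a_j}{1-2\delta}\le(1+\epsilon)\alpha(r(T))+2a_0,$$
so the loss is $\beta$ with $A=2a_0$.

By Lemmas 1 and 3, the expected number of selected copies of a set $S$ of class $j$ is at most
$$a_jx_S\exp(1/d_j)\le(1+\delta)a_jx_S\le\beta(r(S))x_S.$$
By (4) and (2), a required element lies in at most $a_m^7\le\beta(k)^7$ selected copies.

We have $a_m=O_\epsilon(H_k)$, so all pools and constraints have polynomial size. The number of calls of Resample is polynomial, and Lemma 1 bounds the expected length of each call. ∎

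**Proof of Theorem 3.** We first construct a small gadget. For integers $3\le p\le b$, put $N=\lceil b^2\exp(b/(p-2))\rceil$. We claim that there are $b$-element subsets $B_1,\dots,B_N$ of $\{1,\dots,pb\}$ such that

> $(*)$ every subset of $\{1,\dots,pb\}$ of size at most $b$ is disjoint from some $B_i$.

A uniformly random $b$-subset misses a fixed $b$-subset with probability at least
$$\Big(1-\frac1{p-1}\Big)^b\ge\exp\Big(-\frac b{p-2}\Big).$$
With independent choices, $(*)$ therefore fails with probability at most $(pb)^b\exp(-b^2)<1$.

*Blocks.* A block of height 0 is a single *special* element. Each positive height will have parameters $(b,p,N)$ as above. A block of that height consists of $N$ disjoint blocks of the previous height, which have $n$ special elements altogether, and $b(n+1)$ new *filler* elements. It has the following new sets:

- $pb$ *main sets*, the $t$-th of which consists of all new fillers and the special elements of every sub-block $i$ with $t\in B_i$;
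- one set consisting of the new fillers alone.

The instance is a single block of the greatest height.

*Parameters.* Put $\delta=\epsilon/10$. In this proof, let $a_j=(1+\delta)^jA$ and $k_0=0$. For $j\ge1$, let $k_j$ be the largest $s\le k$ with $\alpha(s)\le a_j$, or 0 if there is none. Put $\Delta_j=H_{k_j}-H_{k_{j-1}}$. Since $\alpha(s)\ge a_{j-1}$ for $s>k_{j-1}$,
$$\sum_j\frac{\Delta_j}{a_j}\ge\frac{\sigma(\alpha)}{1+\delta}\ge\frac{1+\epsilon}{1+\delta}.$$

Let $b_j=\lceil a_j\rceil$ and $p_j=\lceil\sqrt{b_j}\,\rceil$, and let $N_j$ be the corresponding value of $N$. For $A$ large, we have $b_j\ge9$, $\ln N_j\le(1+\delta)a_j/p_j$ and $\sum_j2/p_j\le\delta$. Going upwards, for $j=1,2,\dots$ in turn, give the parameters $(b_j,p_j,N_j)$ to the next
$$t_j=\max\{0,\lfloor\Delta_j/\ln N_j\rfloor-1\}$$
heights. Only finitely many $t_j$ are nonzero.

*Sizes.* A block with the $j$-th parameters has
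$$\ln n\le\sum_{i\le j}t_i\ln N_i\le H_{k_j}-\ln N_j.$$
Thus $n\le3k_j/b_j^2$, and its new sets have size at most $3b_jn\le k_j$. In particular, they have size at most $k$ and satisfy $\alpha(|S|)\le b_j$.

*The fractional partition.* We have
$$M:=\sum_j\frac{t_j}{p_j}\ge\sum_j\Big(\frac{\Delta_j}{(1+\delta)a_j}-\frac2{p_j}\Big)\ge\frac{1+\epsilon}{(1+\delta)^2}-\delta\ge1.$$
Give each main set weight $1/(Mpb)$, and each set of fillers alone weight $1-1/M$. Every filler has total weight 1. A special element lies in $b$ main sets at each height, which contribute $1/(Mp)$. Its total weight is also 1.

*No rounding exists.* Consider a rounding with loss $\alpha$ and any block of positive height. Each of its main sets that is used receives at least $\lfloor b(n+1)/b\rfloor=n+1$ elements. Its main sets together contain fewer than $(b+1)(n+1)$ elements, so at most $b$ of them are used. By $(*)$, some sub-block is disjoint from all of those.

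Start at the top block and repeatedly pass to such a sub-block. We reach a special element that lies in no used set, a contradiction. ∎

**Proof of Corollary 1.** For (a), apply Theorem 2 to $(1-\epsilon)\alpha$. The resulting loss is $(1-\epsilon^2)\alpha+A$, which is at most $\alpha$ when $\alpha(1)\ge A/\epsilon^2$.

For (b), suppose that the series converges to $K$. Theorem 2, applied to $K\alpha$ with $\epsilon=1$, gives $C=2K+A/\alpha(1)$. Now suppose that it diverges. For every sufficiently large $C$, Theorem 3 with $\epsilon=1$ applies to $C\alpha$ once $k$ is large. This also rules out all smaller $C$. ∎

**Proof of Theorem 4.** Let $c_S$ be the costs, taken to be zero in part (a). Solve the relaxation
$$\text{minimize }\sum_Sc_Sz_S\quad\text{subject to}\quad\sum_{S\ni v}y_{S,v}=1,\qquad0\le y_{S,v}\le z_S,\qquad\sum_{v\in S}y_{S,v}\ge\ell_Sz_S.$$
For part (a) only, increase each $z_S$ until its last constraint is tight.

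For each $S$ with $z_S>0$, place half-open intervals of lengths $y_{S,v}/z_S$, for $v\in S$, consecutively on the line. For $\theta$ uniform in $[0,1)$, take the elements whose intervals meet $\theta+\mathbb Z$. This random subset of $S$ contains $v$ with probability $y_{S,v}/z_S$ and takes at most $|S|+1$ values. Its size is at least $\ell_S$, and exactly $\ell_S$ in part (a).

Give each possible subset a weight equal to $z_S$ times its probability. Over all $S$, this is a fractional partition of $V$. Apply Theorem 2, using the constant profile $H_k$ in part (b), and assign each part to the set it came from. The bounds on the numbers of elements follow. In part (b), $S$ is used with probability at most $\rho z_S$, which gives the bound on the cost. ∎

**Proof of Theorem 5.** For each $\ell\le|V|$, set all quotas to $\ell$. If the relaxation above is feasible, round it as in Theorem 4(a) with the constant profile $H_\ell$. Return the best partition found.

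The run with $\ell=k$ gives parts of size at least $\max\{1,\lfloor k/\rho\rfloor\}$, where $\rho=(1+\epsilon)H_k+A$. Since $\rho^2/k\to0$, the ratio is at most $\rho+1$ when $k$ exceeds a constant depending on $\epsilon$. For smaller $k$ it is at most $k$. This proves the upper bound.

For the lower bound, fix $k$ and suppose that ratio $\rho'$ is achievable on instances with optimum $k$. Let $(V,\mathcal S)$ be an instance of $k$-set cover with optimum $B$. Add $kB-|V|$ dummy elements. Allow every set of at most $k$ elements whose original elements lie in a single set of $\mathcal S$. The new instance has polynomial size.

Padding the parts of an optimal cover with dummies gives a partition into sets of size $k$, so the new optimum is $k$. The assumed algorithm finds parts of size at least $k/\rho'$. There are at most $\rho'B$ of them, and they yield a cover of $V$ with at most that many sets.

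We try all values of $B$, with a polynomial time limit on each run, and keep the smallest cover found. This approximates $k$-set cover within $\rho'$, so Theorem 1 completes the proof. ∎

## 5 Extensions

Theorem 2 sharpens both of the earlier results singled out in the introduction. First, it determines the constant in the theorem of Alon and Wormald on regular graphs.

**Corollary 2.** *For every $\gamma>0$ and all sufficiently large $d$, every $d$-regular graph has a spanning forest of stars, each with at least $(1-\gamma)d/\ln d$ leaves.*

*Proof.* Assume $\gamma\le1$. Give each closed neighborhood $N[v]$ weight $1/(d+1)$. Apply Theorem 2 with $\epsilon=\gamma/2$ and the constant profile $H_{d+1}$. Let $Z$ be the set of vertices $v$ with $N[v]\in\mathcal F$, and let $P_v$ be their parts. Join each $v\in Z$ to $P_v\setminus Z$. These stars form a spanning forest.

The number $|N[v]\cap Z|$ equals the number of sets of $\mathcal F$ containing $v$, so it is at most $\beta^7$. Each star therefore has at least $\lfloor(d+1)/\beta\rfloor-\beta^7$ leaves, where $\beta=(1+\epsilon)H_{d+1}+A$. ∎

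The constant 1 is best possible, because there are $d$-regular graphs on $n$ vertices with domination number at least $(1-o(1))n\ln d/d$ [1].

Second, in the matching problem of Bamas, Garg and Rohwedder [4], the loss can be made constant.

**Corollary 3.** *There is an absolute constant $C$ with the following property. Suppose that each set consists of one player and any number of resources. Suppose also that the sets have nonnegative weights summing to 1 at each player and to at most 1 at each resource. Then, in expected polynomial time, one can choose a set $S$ for each player and give the player at least $\lfloor|S|/C\rfloor$ resources of $S$, using no resource twice.*

*Proof.* Let the players be the required elements, and apply Theorem 2 with $k=\alpha(1)=\epsilon=1$. The part containing a player has at least $\max\{0,\lfloor|S|/\beta\rfloor-1\}\ge\lfloor|S|/(2\beta)\rfloor$ resources, where $\beta=2+A$. ∎

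Two questions remain open. The instances of Theorem 3 have no feasible integral assignment, so they do not limit algorithms that exploit integral feasibility. We do not know whether such an algorithm can achieve loss $O(\log s)$ for all quotas $s$ at once.

We also do not know the second-order term for max-min partition. By the reduction in the proof of Theorem 5, its best ratio is at least that of $k$-set cover. It would be interesting to know whether the two differ by more than a constant.
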